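# Optimal Bounded-Support Strategies of Continuous Blotto Games: Universality of Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *Colonel Blotto* game, two players split their troops among weighted battlefields. Behnezhad et al. studied a player who mixes at most $c$ allocations and maximizes the probability of winning total weight at least $u$. They observed that, in the continuous game, the space of solutions is convex for $c=1$ and need not be convex for $c=2$.

We ask which shapes this space can take. For equal weights and $c=2$, we prove that every connected component is homotopy equivalent to a wedge of spheres. For general weights there is no such restriction. Given any $c\ge2$ and any finite connected simplicial complex, we construct an instance in which one component of the space of optimal $c$-strategies is homotopy equivalent to that complex. As a consequence, it is undecidable whether the component of a given optimal 2-strategy is simply connected.

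## 1 Introduction

The Colonel Blotto game goes back to Borel [9] and is a standard model of competition with limited resources. Each of two players divides a budget of troops among several battlefields, and each battlefield goes to the player who sends more. In an election, the battlefields are states and their weights are electoral votes. A candidate then cares about the probability of reaching a target $u$, an objective studied in [3].

The optimal strategies of a zero-sum game form a convex set, but they may randomize over many allocations. Behnezhad, Blum, Derakhshan, Hajiaghayi, Papadimitriou and Seddighin [4] therefore restrict a player to $c$ allocations. They show that this restriction destroys convexity, even for $c=2$. They also show that the solution space of the continuous game becomes convex once we fix, on every battlefield, the order of the $c$ troop counts. Their approximation schemes search a small selection of these convex pieces.

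We ask how the pieces fit together. Does each connected component contract to a point, as a convex set does? If components can have holes, is there any limit on their type? There is some reason to expect a limit. An instance consists only of weights, two budgets and a target, and all of its winning sets come from one linear inequality.

We show that the answer depends on the weights. With equal weights and two allocations, every component is a wedge of spheres up to homotopy. With general weights, a component can have the homotopy type of any finite connected complex. Two allocations suffice for this, which is the least possible number.

Results of this kind are called universality theorems, after Mnëv's theorem on point configurations [13]. In game theory, Datta [10] proved one for totally mixed Nash equilibria, and Balkenborg and Vermeulen [2] proved one for components of the Nash equilibrium set. Those constructions use several players and freely chosen payoffs. Bertschinger et al. [5] proved universality up to homotopy for optimal solutions of the art gallery problem. Work on Blotto games has produced algorithms for unrestricted supports [1, 6], and hardness results and small-support approximate equilibria for more general models [7, 14]. To our knowledge, the only earlier results on the shape of the bounded-support solution space are those of [4].

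## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$ and $x(S)=\sum_{i\in S}x_i$.

**The game.** We use the continuous model of [4]. There are $k$ battlefields with positive integer weights $w_1,\dots,w_k$ and total weight $W$. An *allocation* of player 1 is a vector $x\in\mathbb R^k_{\ge0}$ with $x([k])\le n$. An allocation $y$ of player 2 has sum at most $m$. Player 1 receives the total weight of the battlefields with $x_i>y_i$. The game is *uniform* if all weights are 1. Scaling both budgets only rescales the allocations, so rational budgets can be made integral.

**The objective.** Fix an integer $u\in[W]$. A mixed strategy is *$(u,p)$-maximin* if it earns at least $u$ with probability at least $p$ against every $y$. A *$c$-strategy* mixes at most $c$ allocations. It is *optimal* if no $c$-strategy achieves a larger $p$.

**The solution space.** Put $T=W-u+1$, and call $S\subseteq[k]$ *blocking* if $w(S)\ge T$. Player 2 holds $x$ below $u$ exactly when $\{i:y_i\ge x_i\}$ is blocking. The number of troops he needs to hold all of $x^1,\dots,x^c$ below $u$ is therefore

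$$\kappa(x^1,\dots,x^c)=\min_{S_1,\dots,S_c\text{ blocking}}\ \sum_{i\in[k]}\max\{x^j_i: i\in S_j\},$$

where an empty maximum is 0. For two allocations $x,x'$, the sum is

$$\operatorname{cost}(S,S')=x(S\setminus S')+x'(S'\setminus S)+\sum_{i\in S\cap S'}\max(x_i,x'_i).$$

Among ordered $c$-tuples of allocations, define

$$X_c=\{\kappa>m\},\qquad Y_c(t)=\{\kappa\ge t\}.$$

We call $X_c$ the *solution space*. It consists of the tuples whose uniform mixture is $(u,1/c)$-maximin. The set $X_1$ is convex, and $X_2$ is the feasible region studied in [4, Section 5.1].

**Observation 2.1.** *Suppose that $X_c\neq\emptyset$ and $X_{c-1}=\emptyset$. Then the optimal $c$-strategies are exactly the uniform mixtures of the tuples in $X_c$.*

*Proof.* Player 2 can hold any $c-1$ allocations below $u$. So a $c$-strategy with $p>0$ uses $c$ distinct allocations, and $p$ is at most the smallest of their probabilities. Hence $p\le1/c$, with equality exactly for the stated strategies. ∎

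The next lemma lets us work with compact sets.

**Lemma 2.2.** *Fix $n,w,u,c$. There is a finite set of reals such that, whenever $m<t$ and the open interval $(m,t)$ avoids this set, the inclusion $Y_c(t)\subseteq X_c$ is a homotopy equivalence.*

*Proof.* The function $\kappa$ is continuous and piecewise linear. Triangulate its domain so that it is affine on every simplex, and take its set of values at the vertices. Every vertex is then *low* ($\kappa\le m$) or *high* ($\kappa\ge t$). A point of $X_c$ has positive barycentric weight on high vertices. Shrink its weights on low vertices to zero, renormalizing as we go. This motion never decreases $\kappa$. It therefore deformation retracts both $X_c$ and $Y_c(t)$ onto the subcomplex spanned by the high vertices. ∎

**Topological tools.** We write $\simeq$ for homotopy equivalence. A point counts as an empty wedge of spheres, and "$(-1)$-connected" means nonempty. We use the following standard facts about finite complexes [8, 12].

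- **(T1)** Suppose that a complex has a finite cover by open sets, or by subcomplexes, in which every nonempty intersection is contractible. Then it is homotopy equivalent to the nerve of the cover.
- **(T2)** For $j\ge0$, the union of two $j$-connected complexes with $(j-1)$-connected intersection is $j$-connected.
- **(T3)** An $\ell$-dimensional $(\ell-1)$-connected complex is homotopy equivalent to a wedge of $\ell$-spheres. Every map into it from a complex of smaller dimension is null-homotopic.
- **(T4)** Suppose that connected complexes $U,U'$ meet in a nonempty subcomplex whose inclusions into both are null-homotopic. Then $U\cup U'\simeq U\vee U'\vee\operatorname{susp}(U\cap U')$.

## 3 Our Results & Techniques

Holes already occur in a simple instance. Take the uniform game with $k\ge2$ and $u=1$. The only blocking set is $[k]$, so $Y_2(2n)$ consists of the pairs that spend both budgets on disjoint sets of battlefields. The map $(x,x')\mapsto x-x'$ identifies these pairs with an $\ell_1$-sphere in the hyperplane of vectors with sum zero. By Lemma 2.2, $X_2\simeq S^{k-2}$ when $m$ is slightly below $2n$.

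Our first result says that equal weights produce nothing more complicated than spheres.

> **Theorem 4.3** (restated informally). *In the uniform continuous game, every component of $X_2$ is homotopy equivalent to a wedge of spheres.*

In particular, these components have free fundamental groups and torsion-free homology. The proof replaces $X_2$ by a subcomplex of the $k$-cube and uses the symmetry between battlefields. Our main result shows that weights remove every such restriction.

> **Theorems 4.9 and 5.1** (restated informally). *For every $c\ge2$ and every finite connected simplicial complex $\Gamma$, there is a continuous instance in which some component of the space of optimal $c$-strategies is homotopy equivalent to $\Gamma$.*

The theorem prescribes one component and makes no claim about the others. The instances are very large, and we do not try to minimize their size.

There are two obstacles. First, a component with holes must cross some of the hyperplanes $x_i=x'_i$. But a tie is wasteful for player 1, since it lets the opponent take a battlefield from both allocations for the price of one. We design a gadget that gives the opponent a discount, which he can use only while attacking a prescribed set of battlefields. The discount offsets the waste. It lets us impose linear constraints on $x$ and on $x'$ separately while the two stay nearly tied.

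Second, we cannot choose the opponent's options freely, because every sufficiently heavy set is blocking. We add a large collection of battlefields, called the *market*, whose weights come from the Chinese remainder theorem. Its subset sums just below $T$ are exactly the ones we prescribe. Its subsets of weight exactly $T$ are numerous enough to freeze, locally, the troops that player 1 puts there.

The construction is effective, which gives the following consequence.

> **Theorem 6.1** (restated informally). *With general weights, it is undecidable whether the component of a given optimal 2-strategy is simply connected.*

### 3.1 Paper Outline

Section 4 treats two allocations, first with equal weights and then with general weights. Section 5 extends the construction to every $c>2$. Section 6 proves undecidability.

## 4 The Case of 2-Strategies

### 4.1 Uniform Setting

By Lemma 2.2, $X_2\simeq Y:=Y_2(t)$ for some $t>m$. A face $F$ of the cube $[0,1]^k$ fixes the coordinates in a set $A$ to 1, fixes those in a disjoint set $B$ to 0, and leaves the rest free. Let $Y_F$ be the set of pairs in $Y$ with $x_i\ge x'_i$ on $A$, with $x_i\le x'_i$ on $B$, and with $x_i=x'_i$ elsewhere. Passing to a subface enlarges $Y_F$. So the faces with $Y_F\ne\emptyset$ form a subcomplex $\mathcal C$ of the cube.

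**Lemma 4.1.** *For any weights, $X_2\simeq\mathcal C$.*

*Proof.* Fixing the comparisons makes every $\operatorname{cost}(S,S')$ linear, so each $Y_F$ is a convex polytope. The polytopes indexed by the vertices of the cube cover $Y$; this is the decomposition of [4]. A family of them has intersection $Y_F$, where $F$ is the smallest face containing the corresponding vertices.

The open stars of these vertices in $\mathcal C$ intersect exactly when $F\in\mathcal C$. In that case their intersection is star-shaped about the center of $F$. The two covers have the same nerve, and (T1) applies. ∎

The *level interval* of a face is $[\,|A|,\,k-|B|\,]$. For integers $0\le a\le b\le k$, let $C_k[a,b]$ consist of all faces whose level interval lies in $[a,b]$. This complex has dimension $b-a$.

**Lemma 4.2.** *The complex $C_k[a,b]$ is $(b-a-1)$-connected.*

*Proof.* If $a=0$ or $b=k$, it is star-shaped about a corner of the cube. If $a=b$, it is nonempty. Otherwise we use induction on $k$. Splitting on the last coordinate expresses $C_k[a,b]$ as the double mapping cylinder of

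$$C_{k-1}[a,b]\hookleftarrow C_{k-1}[a,b-1]\hookrightarrow C_{k-1}[a-1,b-1].$$

The ends are $(b-a-1)$-connected and the middle is $(b-a-2)$-connected. Apply (T2). ∎

**Theorem 4.3.** *In every uniform instance of continuous Colonel Blotto, each connected component of $X_2$ is homotopy equivalent to a wedge of spheres.*

*Proof.* By symmetry, whether a face lies in $\mathcal C$ depends only on its level interval. Let $I_1,\dots,I_q$ be the maximal level intervals of faces of $\mathcal C$, ordered so that both endpoints increase. Then $\mathcal C=\bigcup_jC_k[I_j]$. Moreover, $C_k[I_{j+1}]$ meets the union of its predecessors in $C_k[I_j\cap I_{j+1}]$.

If $I_j\cap I_{j+1}$ is empty, the new piece is disjoint from the earlier ones. By Lemma 4.2 and (T3), it is a finite set or a connected wedge of spheres, up to homotopy. The same holds for the first piece.

Otherwise $I_j\cap I_{j+1}$ is a proper subinterval of both intervals. Both pieces are then connected, and by (T3) the inclusions of their intersection are null-homotopic. By (T4), attaching the new piece wedges the current component with $C_k[I_{j+1}]$ and with $\operatorname{susp}C_k[I_j\cap I_{j+1}]$. Both are homotopy equivalent to wedges of spheres. ∎

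### 4.2 General Weights

Fix a finite connected simplicial complex $\Gamma$.

**The construction in a nutshell.** In Step 1 we represent $\Gamma$ by pairs of vectors with disjoint supports. In Step 2 we make these pairs the locally cheapest solutions of an auxiliary system, in which the opponent earns prescribed rebates. In Step 3 we implement the rebates with ordinary battlefields.

#### Step 1: Encoding the complex by disjoint supports

Let $V$ be the vertex set of $\Gamma$ and $\mathcal F$ its set of facets. Let $V^*=\{a^*:a\in V\}$ be a copy of $V$, and put $E=V\sqcup V^*\sqcup\mathcal F$. Define

$$\mathcal P=\{d\in\mathbb R^E_{\ge0}: d(V)=d(E)=2\},$$

$$\mathcal P'=\Big\{d'\in\mathbb R^E_{\ge0}: d'(\mathcal F)=2,\ \ d'_a+d'_{a^*}=2\ \text{ and }\ d'_a+\sum_{\varphi\in\mathcal F:\,a\in\varphi}d'_\varphi=2\ \text{ for all }a\in V\Big\}.$$

Both are simplices with integer vertices; the second is parametrized by its coordinates on $\mathcal F$. Both have constant coordinate sum, and $d(E)+d'(E)=2H$ for $H=|V|+2$. Let $Z_0$ be the set of pairs in $\mathcal P\times\mathcal P'$ with disjoint supports. Equivalently,

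$$Z_0=\Big\{(d,d')\in\mathcal P\times\mathcal P':\ \sum_{i\in E}\max(d_i,d'_i)\ge2H\Big\}.\tag{1}$$

The next lemma is a form of Dowker's correspondence [11], applied to vertices and facets.

**Lemma 4.4.** *$Z_0\simeq\Gamma$.*

*Proof.* We have $d'_a=\sum_{\varphi\not\ni a}d'_\varphi$. So a pair lies in $Z_0$ exactly when $a\in\varphi$ for all $a,\varphi$ with $d_a>0$ and $d'_\varphi>0$.

Cover $Z_0$ by the open sets $\{d_a>0\}$ for $a\in V$. The sets indexed by $\sigma\subseteq V$ intersect exactly when $\sigma$ is a face of $\Gamma$. Within this intersection, move $d$ linearly to the point of $\mathcal P$ that is uniform on $\sigma$. This retracts the intersection onto a simplex whose vertices are the facets containing $\sigma$. Apply (T1). ∎

For $F\subseteq E$, let $\beta(F)=\min_{d\in\mathcal P}d(F)$, and define $\beta'(F)$ from $\mathcal P'$ in the same way. These are integers in $[0,2H]$. We have

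$$\mathcal P=\{d\in\mathbb R^E: d(E)=\beta(E),\ \ d(F)\ge\beta(F)\text{ for all }F\subseteq E\},\tag{2}$$

and likewise for $\mathcal P'$. Indeed, the inequalities for singletons give nonnegativity. Each defining equation has the form $d(F)=2$, and it follows from the inequalities for $F$ and $E\setminus F$.

#### Step 2: Making these pairs locally cheapest

**Definition 4.5.** A *rebate system* consists of a finite set $I$ of battlefields with positive integer weights, and a set $R\subseteq\{0,\dots,w(I)\}$ that contains 0 and some positive number. For $S\subseteq I$, put

$$b(S)=\max\{r\in R:r\le w(S)\}.$$

A pair $x,x'\in\mathbb R^I_{\ge0}$ is *feasible* if

$$\operatorname{cost}(S,S')\ge b(S)+b(S')\qquad\text{for all }S,S'\subseteq I.$$

A *valley* is a nonempty compact polyhedron $Z$, not necessarily convex, of feasible pairs with positive coordinates, such that:

1. the totals $x(I)$ and $x'(I)$ take constant integer values $n_1$ and $n_2$ on $Z$;
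2. in some neighborhood of $Z$, every feasible pair with $x(I)+x'(I)\le n_1+n_2$ lies in $Z$.

**Lemma 4.6.** *Some rebate system has a valley homeomorphic to $Z_0$.*

*Proof.* We describe the system, check feasibility, and then verify condition 2.

**Light battlefields.** Identify $E$ with $[e]$, and put $\lambda=(e+2)H$. Battlefield $i\in E$ has *nominal value* $v_i=2^i\lambda$ and weight $w_i=v_i+H$. The numbers $v(F)$ for $F\subseteq E$ are distinct multiples of $\lambda$. Also $w(E)-v(E)<\lambda$ and $\lambda\ge2H$. On these battlefields we write

$$x_i=2v_i+d_i,\qquad x'_i=2v_i+d'_i.$$

**Heavy battlefields.** For every nonempty $F\subseteq E$, we add a gadget with three types of battlefields. Its *discount* is $\Delta=v(F)+\beta(F)$.

| Type | Copies | Prescribed $x$ | Prescribed $x'$ |
|---|---|---|---|
| $J$ | 7 | $2w_J$ | $w_J$ |
| $K$ | 4 | $w_K$ | $2w_K$ |
| $Q$ | 2 | $2w_Q$ | $w_Q-\Delta$ |

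For every such $F$ we also add a *mirror gadget*. It has three new types, uses $\beta'$ in place of $\beta$, and exchanges the roles of $x$ and $x'$.

Let $\bar\Delta$ be the sum of the discounts over all copies of all $Q$-types, and put $\Lambda=\bar\Delta+2w(E)+1$. Give the heavy types the distinct weights $\Lambda,8\Lambda,8^2\Lambda,\dots$, and set $v_i=w_i$ on heavy battlefields. Write $h(S)$ for the weight of the heavy part of $S$. No type has more than seven copies, so $h(S)$ determines how many copies of each type lie in $S$.

Let $Z$ consist of the pairs with the prescribed heavy values and with $(d,d')\in Z_0$. Its coordinates are positive, and condition 1 holds.

**Rebates.** The *patterns* are $\emptyset$, $E$, and, for each gadget,

$$J,\quad Q,\quad KJ,\quad KQ,\quad KF.$$

Here $KJ$ means one copy of $K$ and one of $J$, and $KF$ means one copy of $K$ together with the gadget's set $F$. Put $r(P)=v(P)$ for every pattern $P$, with the exceptions

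$$r(E)=v(E)+H,\qquad r(Q)=v(Q)-\Delta.$$

Let $R$ be the set of all values $r(P)$. Since $r(P)\le w(P)$, we have $b(P)\ge r(P)$.

**Feasibility.** Fix a pair in $Z$. It suffices to prove

$$\operatorname{cost}(S,S')\ge r(P)+r(P')\tag{3}$$

whenever $P,P'$ are patterns with $w(S)\ge r(P)$ and $w(S')\ge r(P')$.

The cost equals $v(S)+v(S')$ plus a surcharge for each battlefield of $S\cup S'$:

- A heavy battlefield in both sets has surcharge 0.
- A heavy battlefield $i$ in only one set has surcharge $w_i$ if it is paid for at the larger of $x_i,x'_i$. We then call it *wasted*. If it is paid for at the smaller value, its surcharge is $-\Delta$ for a $Q$-type and 0 otherwise.
- A light battlefield has surcharge at least $\max(d_i,d'_i)$, because $v_i\ge2H$.

We have $h(S)\ge r(P)-w(E)>h(P)-\Lambda$. Hence $h(S)\ge h(P)$, and similarly $h(S')\ge h(P')$. If either inequality is strict, or some battlefield is wasted, then

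$$\operatorname{cost}(S,S')\ge h(P)+h(P')+\Lambda-\bar\Delta>h(P)+h(P')+2w(E),$$

and (3) follows. So assume that nothing is wasted and that $S,S'$ have the same heavy types, with the same counts, as $P,P'$.

If $P$ has a light part, then $w(S\cap E)\ge v(P\cap E)$. Nominal values are multiples of $\lambda$, and $w(E)-v(E)<\lambda$. So in all cases

$$v(S\cap E)\ge v(P\cap E),\quad\text{with equality only if }S\cap E=P\cap E.\tag{4}$$

The same holds for $S'$. In particular, $v(S)\ge v(P)$ and $v(S')\ge v(P')$.

*Case 1: no negative surcharge comes from a pattern $KQ$.* Any negative surcharge then comes from a pattern $Q$, and is matched by the term $-\Delta$ in $r(Q)$. If $P$ or $P'$ is $E$, then $E\subseteq S\cup S'$ by (4). By (1), the light surcharges then total at least $2H$, which covers both possible terms $+H$. This proves (3).

*Case 2: a negative surcharge comes from a pattern $KQ$.* By symmetry, assume that $P'=KQ$ in a non-mirror gadget, and that the copy of $Q$ in $S'$ is not in $S$. The copy of $K$ in $S'$ is not wasted, so it lies in $S$. Thus $P$ is $KJ$, $KQ$ or $KF$ for this gadget. A copy of $J$ or $Q$ in $S$ would lie outside $S'$ and be wasted. Hence $P=KF$.

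We claim that $x(S\cap E)\ge2v(F)+\beta(F)=v(F)+\Delta$. If $S\cap E=F$, this follows from (2). Otherwise (4) gives $x(S\cap E)\ge2v(F)+2\lambda$, which is larger. Therefore

$$\operatorname{cost}(S,S')\ge2w_K+(w_Q-\Delta)+v(F)+\Delta=r(KF)+r(KQ).$$

**Isolation.** Take a feasible pair with $x(I)+x'(I)\le n_1+n_2$. Suppose that it is close enough to $Z$ that the strict order of $x_i$ and $x'_i$ is unchanged on every heavy battlefield. In each non-mirror gadget, the following inequalities hold for every choice of copies. A type that occurs in both patterns is represented by the same copy.

| $(P,P')$ | Inequality | Multiplier if $F\ne E$ | Multiplier if $F=E$ |
|---|---|---|---|
| $(\emptyset,J)$ | $x'_J\ge w_J$ | 7 | 7 |
| $(J,J)$ | $x_J\ge2w_J$ | 1 | 2 |
| $(KJ,J)$ | $x_K+x_J\ge w_K+2w_J$ | 4 | 4 |
| $(KJ,KJ)$ | $x'_K+x_J\ge2w_K+2w_J$ | 2 | 1 |
| $(KQ,KQ)$ | $x'_K+x_Q\ge2w_K+2w_Q$ | 2 | 2 |
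| $(\emptyset,Q)$ | $x'_Q\ge w_Q-\Delta$ | 2 | 1 |
| $(KF,KQ)$ | $x'_K+x'_Q+x(F)\ge2w_K+w_Q+v(F)$ | 0 | 1 |

Mirror gadgets give the mirrored inequalities. Average each inequality over the choices of copies, apply its multiplier, and sum over all gadgets. The average values of $x$ and of $x'$ on types $J,K,Q$ receive coefficients $7,4,2$, which are their numbers of copies. The totals $x(E)$ and $x'(E)$ each appear once. So the left side is exactly $x(I)+x'(I)$.

Every inequality with a positive multiplier is tight on $Z$, so the right side is $n_1+n_2$. All these inequalities are therefore tight for our pair, for every choice of copies.

The first six rows now force the prescribed value on every heavy battlefield. The last row becomes $d(F)\ge\beta(F)$, with equality for $F=E$. Thus $d\in\mathcal P$ by (2), and likewise $d'\in\mathcal P'$. Finally, the constraint for $(E,E)$ gives $\sum_i\max(d_i,d'_i)\ge2H$. By (1), our pair lies in $Z$. ∎

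#### Step 3: Implementing the rebates

We first choose the weights of the market. For a finite set $G$ of positive integers, a *bundle* is a vector $B\in\mathbb Z^G_{\ge0}$. Its weight is $\sum_gB_g\,g$.

**Lemma 4.7.** *Let $R\subseteq\{0,\dots,D\}$ contain 0 and a positive number. There are an integer $T>D$ and a finite set $G$ of positive integers such that:*

1. *for every integer $0\le r\le D$, a bundle of weight $T-r$ exists if and only if $r\in R$;*
2. *some set $\mathcal B$ of bundles of weight $T$ is a basis of $\mathbb R^G$;*
3. *$\gcd(G)=1$.*

*Proof.* For a large integer $C$, let $\mathcal L$ be the set of primes in $(C/2,C]$, and let $\Pi$ be their product. Put $\mu=C/|\mathcal L|$. The prime number theorem gives $\mu\sim2\ln C$. We can therefore choose $C$ so that $\mu>2D$, so that $D\mu^{D+1}<C/2$, and so that $(\mu/2,\mu]$ contains distinct primes $\mu_r$, one for each $r\in R\setminus\{0\}$.

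For each such $r$ and each $\ell\in\mathcal L$, let $g_{r,\ell}$ be the integer in $[C\Pi,(C+1)\Pi)$ with

$$g_{r,\ell}\equiv0\pmod{\Pi/\ell},\qquad\mu_r\,g_{r,\ell}\equiv-r\pmod\ell.$$

These integers are distinct. Indeed, $\ell$ is the only prime of $\mathcal L$ that does not divide $g_{r,\ell}$. Also, the congruence $r\mu_s\equiv s\mu_r\pmod\ell$ would be an equality of integers, which forces $r=s$.

Call these weights *large*. Let $G$ consist of them and $\Pi$, and put $T=C(C+1)\Pi$. Any $C$ large weights sum to less than $T$, and any $C+1$ sum to more than $T$.

Property 3 holds because $\ell\nmid g_{r,\ell}$. For property 2, take $\ell$ copies of $g_{r,\ell}$. Their sum is a multiple of $\Pi$ below $T$, so copies of $\Pi$ complete it to $T$. These bundles, together with the bundle that uses only $\Pi$, form a triangular basis.

For property 1, the case $r=0$ is settled. If $r\in R\setminus\{0\}$, take $\mu_r$ copies of $g_{r,\ell}$ for every $\ell$. This uses at most $C$ large weights, and their sum is $-r$ modulo $\Pi$. Since $r<\Pi$, copies of $\Pi$ complete it to $T-r$.

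Conversely, consider a bundle of weight $T-s$ with $1\le s\le D$. It has at most $C$ large weights. So for some $\ell$, the multiplicities $a_r$ of the weights $g_{r,\ell}$ satisfy $\sum_ra_r\le\mu$. Put $M=\prod_r\mu_r$. Reducing the weight of the bundle modulo $\ell$ gives

$$\sum_ra_r\,r\,\frac M{\mu_r}\equiv sM\pmod\ell.$$

Both sides lie in $[0,D\mu^{D+1}]$, so they are equal. Reducing modulo $\mu_r>D$ shows that $\mu_r$ divides $a_r$. Every $\mu_r$ exceeds $\mu/2$, and $s\neq0$. So exactly one $a_r$ is nonzero, and it equals $\mu_r$. Hence $s=r\in R$. ∎

**Lemma 4.8.** *Let $Z$ be a valley of a rebate system. There are weights, a budget $n$ and a target $u$, with blocking threshold $T$, such that:*

1. *$Y_2(2T)$ has an open and closed subset $\widehat Z$ homeomorphic to $Z$;*
2. *on $\widehat Z$, all coordinates are positive, both allocations use $n$ troops, and $\kappa=2T$;*
3. *every single allocation $x$ has $\kappa(x)<\frac74T$.*

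*Proof.* Apply Lemma 4.7 with $D=w(I)$. Let $N$ be a large integer. In this proof, the constants in $O(\cdot)$ do not depend on $N$.

**The market.** For each $g\in G$, add $N\sum_{B\in\mathcal B}B_g$ *left* battlefields and equally many *right* battlefields of weight $g$. Their prescribed troop counts $(x_i,x'_i)$ are $(2g,g)$ on the left and $(g,2g)$ on the right.

Since $\gcd(G)=1$, we can add $O(1)$ further left and right copies so that the left weight minus the right weight equals $n_2-n_1$. Let $\widehat Z$ be obtained by extending the pairs in $Z$ with the prescribed counts. Both allocations now have the same total,

$$n=3N|\mathcal B|T+O(1).$$

Take this as the budget, and set $u=W-T+1$.

The market contains $2N|\mathcal B|$ disjoint blocking sets. Any allocation puts at most $\frac32T+O(1/N)$ troops on one of them. This proves statement 3 for large $N$.

**Feasibility.** Take a pair in $\widehat Z$ and two blocking sets, whose parts in $I$ are $S$ and $S'$. The market part of the first set has weight at least $T-w(S)\ge T-D$. By Lemma 4.7(1), it has weight at least $T-b(S)$. The same applies to the second set.

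A market battlefield of weight $g$ costs at least $g$ if it lies in one set, and $2g$ if it lies in both. The total cost is therefore at least

$$\operatorname{cost}(S,S')+2T-b(S)-b(S')\ge2T.$$

Using a single market set of weight $T$ against both allocations costs exactly $2T$. This proves statement 2 and shows that $\widehat Z\subseteq Y_2(2T)$.

**An error bound on $I$.** For a pair on $I$, define its violation

$$\psi=\max\Big\{0,\ \ x(I)+x'(I)-n_1-n_2,\ \ \max_{S,S'\subseteq I}\big(b(S)+b(S')-\operatorname{cost}(S,S')\big)\Big\}.$$

Since $Z$ is a valley, it has a compact polyhedral neighborhood $U$ in which $\psi$ vanishes exactly on $Z$. On $U$ we have

$$|x(I)-n_1|+|x'(I)-n_2|=O(\psi).\tag{5}$$

To see this, triangulate $U$ so that $\psi$ is affine on every simplex. The left side vanishes at each vertex where $\psi$ does, so one constant works at all vertices. Convexity of the left side extends the bound to every simplex.

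**Constraints on the market.** Take a pair in $Y_2(2T)$ whose restriction to $I$ lies in $U$. Suppose that it has $x_i>x'_i$ on all left copies and $x_i<x'_i$ on all right copies. These conditions describe a neighborhood of $\widehat Z$, and we show that the pair lies in $\widehat Z$.

For each $g$, record the average deviations from the prescribed counts:

- $\xi_g$ for $x$ on left copies, and $\xi'_g$ for $x'$ on right copies;
- $\zeta_g$ for $x$ on right copies, and $\zeta'_g$ for $x'$ on left copies.

Let $\eta$ be the largest absolute value among them.

The opponent can realize a bundle $B\in\mathcal B$ on one side and use it against both allocations. He can also use $B$ on the right against $x$, and $B'$ on the left against $x'$. At the prescribed counts, each choice costs exactly $2T$. Averaging over the choices of copies gives

$$B\cdot\xi\ge0,\qquad B\cdot\xi'\ge0,\qquad B\cdot\zeta+B'\cdot\zeta'\ge0\qquad(B,B'\in\mathcal B).\tag{6}$$

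Define

$$\Phi=\sum_{B\in\mathcal B}B\cdot(\xi+\zeta),\qquad\Phi'=\sum_{B\in\mathcal B}B\cdot(\xi'+\zeta').$$

The sum $\Phi+\Phi'$ is a combination of all the left sides of (6) with positive coefficients. In particular, it is nonnegative.

Suppose that $\Phi,\Phi'\le0$. Then both are zero, and all of (6) is tight. So $B\cdot\zeta$ does not depend on $B$, and $\Phi=0$ forces it to be zero. Since $\mathcal B$ is a basis, all four vectors vanish. By compactness, there is a constant $\gamma>0$, independent of $N$, such that every solution of (6) satisfies

$$\max(\Phi,\Phi')\ge\gamma\eta.\tag{7}$$

**Isolation.** For $S,S'\subseteq I$, choose bundles of weights $T-b(S)$ and $T-b(S')$. For large $N$, we can realize the first on right copies and the second on left copies. They complete $S$ and $S'$ to blocking sets. Averaging over the copies gives

$$\operatorname{cost}(S,S')\ge b(S)+b(S')-O(\eta).$$

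The two budgets give

$$x(I)-n_1+N\Phi\le O(\eta),\qquad x'(I)-n_2+N\Phi'\le O(\eta).\tag{8}$$

Adding these and using $\Phi+\Phi'\ge0$, we conclude that $\psi=O(\eta)$. Now (5) and (8) give $N\max(\Phi,\Phi')\le O(\eta)$. For large $N$, (7) forces $\eta=0$. Then $\psi=0$, so the restriction of our pair to $I$ lies in $Z$.

It remains to pass from averages to individual copies. Each inequality in (6) is an average of valid inequalities, and that average is now zero. So each is tight for every choice of copies. Every $g$ occurs in some $B\in\mathcal B$, and each side has more than $B_g$ copies of it. Exchanging one copy for another shows that copies of the same weight and side have equal deviations, in $x$ and in $x'$. All deviations are therefore zero.

Thus $\widehat Z$ is open in $Y_2(2T)$. It is also compact, which proves statement 1. ∎

**Theorem 4.9.** *For every finite connected simplicial complex $\Gamma$, there are an instance of continuous Colonel Blotto and a target $u$ such that $X_2$ is the space of optimal 2-strategies and has a connected component homotopy equivalent to $\Gamma$.*

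*Proof.* By Lemmas 4.4, 4.6 and 4.8, the set $\widehat Z\simeq\Gamma$ is a component of $Y_2(2T)$. Choose a rational $m\in(\frac74T,2T)$ close enough to $2T$ for Lemma 2.2 to apply. The component of $X_2$ containing $\widehat Z$ is then homotopy equivalent to $\Gamma$. Lemma 4.8(3) gives $X_1=\emptyset$, so Observation 2.1 applies. ∎

## 5 Generalization to $c$-Strategies for $c>2$

We give each additional allocation a battlefield that reaches the target by itself.

**Theorem 5.1.** *For every $c\ge2$ and every finite connected simplicial complex $\Gamma$, there are an instance of continuous Colonel Blotto and a target $u$ such that $X_c$ is the space of optimal $c$-strategies and has a connected component homotopy equivalent to $\Gamma$.*

*Proof.* Start from the instance of Theorem 4.9, keeping $n$ and $u$. Let $T$ denote its blocking threshold. Add battlefields $a_3,\dots,a_c$, each of weight $u$. A set is now blocking exactly when it contains all the new battlefields and an old blocking set.

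Put $t=(c-2)n+2T$. Let $Z_c$ consist of the tuples in which $(x^1,x^2)\in\widehat Z$ and, for $j\ge3$, the allocation $x^j$ puts all $n$ troops on $a_j$.

Near $Z_c$, each $x^j$ with $j\ge3$ is the largest allocation on $a_j$. It is also smaller than $x^1$ on every old battlefield, by the positivity in Lemma 4.8(2). The opponent can therefore take $S_j=S_1$ at no further cost on the old battlefields. Hence

$$\kappa(x^1,\dots,x^c)=\sum_{j\ge3}x^j_{a_j}+\kappa_{\rm old}(x^1,x^2),$$

where the last term is computed from the restrictions to the old instance. This equals $t$ on $Z_c$.

If it is at least $t$ at a nearby tuple, then $\kappa_{\rm old}\ge2T$. So the restricted pair lies in $\widehat Z$, uses both budgets, and has $\kappa_{\rm old}=2T$. This forces $x^j_{a_j}=n$ for all $j\ge3$. Thus $Z_c$ is a component of $Y_c(t)$. For rational $m$ slightly below $t$, Lemma 2.2 gives a component of $X_c$ homotopy equivalent to $\Gamma$.

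We may also assume that $m>(c-2)n+\frac74T$. Given any $c-1$ allocations, select $c-2$ of them that include a largest one on each new battlefield. The opponent plays their sum, using at most $(c-2)n$ troops. This matches the selected allocations everywhere, and it matches the remaining one on all new battlefields. By Lemma 4.8(3), fewer than $\frac74T$ further troops hold the remaining allocation below $u$. Hence $X_{c-1}=\emptyset$, and Observation 2.1 applies. ∎

Every nontrivial reordering of the allocations carries $Z_c$ into a different component. The theorem therefore also holds when strategies are viewed as unordered sets of allocations.

## 6 Further Complexity Results

Every finitely presented group is the fundamental group of a finite connected complex. By Theorem 4.9, it is also the fundamental group of a component of optimal 2-strategies.

**Theorem 6.1.** *No algorithm decides, given an instance of continuous Colonel Blotto with general weights, a target $u$ and a rational optimal 2-strategy in $X_2$, whether the component of $X_2$ containing that strategy is simply connected.*

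*Proof.* By the Adian–Rabin theorem [15], it is undecidable whether a finite presentation defines the trivial group. From a presentation we can compute a finite connected simplicial complex $\Gamma$ with that fundamental group. It remains to check that the construction in Theorem 4.9 is effective.

Steps 1 and 2 are explicit. We find $C$ by testing the numerical conditions in Lemma 4.7. We find $N$ by testing the conclusions of Lemma 4.8 for successive values; these are decidable statements about finite unions of rational polytopes. A rational triangulation as in Lemma 2.2 gives $m$. Finally, a vertex of $\Gamma$ and a facet containing it give a rational point of $\widehat Z$. The component of this point is simply connected exactly when the group is trivial. ∎

For uniform weights the same question is decidable. By Theorem 4.3, a component is simply connected exactly when its first homology group vanishes, and this group can be computed from the complex $\mathcal C$.
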